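\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cY{{\mathcal Y}}
\def\cR{{\mathcal R}}
\def\cJ{{\mathcal J}}
\def\eps{\varepsilon}
\def\sO{{\mathsf O}}
\def\sS{{\mathsf S}}
\def\sL{{\mathsf L}}
\def\sE{{\mathsf E}}
\def\sG{{\mathsf G}}
\def\sa{{\mathsf a}}
\def\sfb{{\mathsf b}}
\newcommand{\step}[1]{\medskip\noindent{\footnotesize\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Heterogeneous networks with reservation]{Mean-field equilibria of heterogeneous networks with reservation: a uniqueness criterion with the best constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a large car-sharing system in which each user books a car and a parking space together. Fricker and Mohamed proved that its mean-field limit has a unique equilibrium when the stations are identical, the durations are exponential and the reservation time is short enough. We allow finitely many types of stations, any irreducible origin--destination demand and phase-type durations. The mean reservation time is arbitrary but common to all routes. For each station, multiply the rate of parking requests by the range of the mean trip times towards it, and let $\Delta$ be the largest of these products. We prove that the equilibrium is unique for every fleet size if $\Delta\le1$. This covers the homogeneous model for every reservation time. The constant $1$ cannot be increased. For every station capacity, every $n$ and every value of $\Delta$ above $1$, we construct a network with $4n+1$ types of stations and at least $2^n$ stable equilibria for the same fleet size. Started near one of them, the finite system stays there for a time exponential in the number of stations.
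\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In a station-based car-sharing system, a trip needs two resources: a car at the origin and a parking space at the destination. Under the policy of \emph{double reservation}, used by Autolib' in Paris, the user books both before collecting the car. The space at the destination is then blocked during the whole trip. A user coming from far away therefore takes more of the capacity of that station than a user coming from nearby.

This effect is absent from a homogeneous model. We show that it can create many stable regimes in a large network, and we find how strong it has to be before this can happen.

\subsection{Homogeneous model}
The model of Fricker and Mohamed \cite{FM} has $N$ stations of capacity $K$ and about $sN$ cars. Each station receives requests at rate $\lambda$, with uniformly chosen destinations. A request is lost unless a car and a space are both available. An accepted request is followed by a \emph{reservation time}, which ends when the car is collected, and then by a \emph{trip time}. These are exponential with parameters $\nu$ and $\mu$. The case of a zero reservation time is called \emph{simple reservation} \cite{BFM}.

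It is shown in \cite{FM} that the empirical measure of the stations converges to the solution of a nonlinear Fokker--Planck equation. By \cite[Theorem 3]{FM}, this equation has a unique equilibrium if $\nu$ is large enough. The authors expect the same for every $\nu$, and they suggest clusters of stations and non-exponential durations as extensions.

\subsection{Heterogeneous model}
Here the stations are divided into finitely many clusters, each with its own size and capacity. The demand between clusters is an arbitrary irreducible matrix. The durations have phase-type distributions which may depend on the route. The mean trip time $\tau_{dc}$ from cluster $d$ to cluster $c$ is arbitrary. The mean reservation time $\sigma\ge0$ is the same on all routes.

Let $\lambda_c$ be the rate at which one station of cluster $c$ is requested as a destination. Let $\tau_c^+$ and $\tau_c^-$ be the largest and the smallest mean trip time over the routes ending in $c$. We define the \emph{dispersion} of the network by
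\begin{equation}\label{Delta}
\Delta=\max_c\Delta_c,\qquad \Delta_c=\lambda_c\,(\tau_c^+-\tau_c^-).
\end{equation}

\subsection{Discussion of the model}\

{\bf Meaning of the dispersion}: $\Delta_c$ is the mean number of parking requests that a station receives during the extra time taken by its longest route over its shortest one. It does not involve the capacities, the fleet size or the reservation time. It vanishes at every level of demand when the mean trip time depends only on the destination.

{\bf Common mean reservation time}: The time needed to collect a car reflects the habits of the users rather than the length of the trip, which motivates this assumption. Only the mean is constrained. In particular, Erlang durations and mixtures of early and last-minute users are allowed.

\subsection{Main results and contribution}
\subsubsection{Uniqueness}
Theorem~\ref{unique} states that the mean-field equilibrium is unique for every fleet size when $\Delta\le1$. The model of \cite{FM} has $\Delta=0$, so the restriction on $\nu$ in that paper can be removed. When the demand matrix is reversible, it is enough that $\sigma\Delta_c\le\sigma+\tau_c^-$ for all $c$. For simple reservation this last condition always holds.

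With several clusters, the equilibrium equations no longer reduce to two unknowns as they do in \cite{FM}. We write them as a fixed point problem for the probabilities of finding a car and of finding a space. An inequality for closed queueing networks shows that the corresponding map is monotone when $\Delta\le1$. Conservation of the flow of cars then forces its fixed points to be totally ordered. Finally, the fleet size is strictly increasing along this order.

\subsubsection{Multiple stable equilibria}
Theorem~\ref{multiple} shows that $1$ is the best constant, for each capacity and each mean reservation time. For any $\Delta_0>1$ and any $n$, there is a network with $4n+1$ clusters and dispersion $\Delta_0$ which has at least $2^n$ stable equilibria for the same fleet size. Its durations are exponential, and its mean trip times take two values which can be arbitrarily close.

The mechanism is the following. When a district fills with cars, more long trips leave it. They displace short trips at a congested destination, whose throughput falls. The district then empties more slowly.

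Two consequences follow. A table of mean trip times between zones guarantees uniqueness for all networks built on these zones if and only if it depends only on the destination (Corollary~\ref{zones}). Also, the finite system remains near a stable equilibrium for a time exponential in $N$ (Corollary~\ref{meta}).

The constant is optimal over the class of all networks; a particular network with $\Delta>1$ may still have a single equilibrium. We do not prove that the equilibrium of Theorem~\ref{unique} attracts the solutions of the Fokker--Planck equation.

\subsection{Related works}
The closest work is \cite{FM}, which extends the analysis of simple reservation by Bourdais, Fricker and Mohamed \cite{BFM}. We take from \cite{FM} the description of a station and the use of a product form to obtain the equilibrium equations. For homogeneous simple reservation with infinite capacity, Fayolle and Fricker \cite{FF} prove convergence to equilibrium. They also state a finite-capacity version with a sketch of proof. Heterogeneous systems without reservation are studied by Fricker, Gast and Mohamed \cite{FGM} using clusters, and by Fricker and Tibi \cite{FT} using a product form for the whole network. We know of no earlier uniqueness or multistability theorem for heterogeneous car-sharing networks with reservation of parking spaces.

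Both phenomena are classical for loss networks. Kelly \cite{Kelly} proved that the Erlang fixed point is unique under fixed routing. Gibbens, Hunt and Kelly \cite{GHK} observed bistability under alternative routing, where costly calls also displace cheap ones; see Martirosyan and Robert \cite{MR} for rigorous results. Antunes, Fricker, Robert and Tibi \cite{AFRT} obtain several stable points with customers of different sizes. In our examples there is no rerouting, and every user takes one car and one space.

Several of our tools are borrowed. Monotonicity of the throughput of a closed network in its service rates is well known \cite{SY}; Lemma~\ref{theta} gives the comparison of derivatives that we need. The way we combine monotonicity with a conservation law is in the spirit of Crandall and Tartar \cite{CT}. Lemma~\ref{slowfast} is a standard fact of singular perturbation theory \cite{KKO}. Identity~\eqref{variance} is a linearized form of the relative entropy argument used for bike sharing in \cite{FG}.

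\subsection*{Outline of the paper}
Section~\ref{Smodel} defines the finite system. Section~\ref{Slimit} gives its mean-field limit and interprets a station as a closed queueing network. Uniqueness is proved in Section~\ref{Sunique}. Networks with many stable equilibria are constructed in Section~\ref{Smultiple}.

\section{The model}\label{Smodel}
\subsection{Parameters}
Let $\cC$ be a finite set of clusters. Cluster $c$ has $N_c$ stations of capacity $K_c\ge1$, and the system has $M_N$ cars. As $N\to\infty$,
\[
N_c/N\to\gamma_c>0,\qquad M_N/N\to s\in(0,s_{\max}),\qquad s_{\max}=\sum_c\gamma_cK_c .
\]
The demand is a nonnegative matrix $D=(D_{cd})$. A \emph{route} is a pair $(c,d)$ with $D_{cd}>0$, where $c=d$ is allowed. We always assume that $D$ is \emph{irreducible}: for all $c,d$, a nonempty path of routes leads from $c$ to $d$. In \eqref{Delta}, $\lambda_c=\gamma_c^{-1}\sum_dD_{dc}$. The weights $\gamma_c$ need not sum to $1$. Multiplying $(\gamma_c)$, $D$ and $s$ by a common factor changes neither $\Delta$ nor the limiting equation below.

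Each route $(c,d)$ carries a continuous-time Markov chain, with a given initial distribution, on a finite set of \emph{phases}. The chain runs first through \emph{waiting phases}, possibly none, then through at least one \emph{driving phase}, and is almost surely absorbed. Each phase is visited with positive probability. The mean time spent in waiting phases is $\sigma\ge0$ on every route. The mean time spent in driving phases is $\tau_{cd}>0$.

\subsection{Transitions of the Markov process}
The state of the system lists the number of available cars at each station, and the origin, destination and phase of each current reservation. It evolves as follows.
\begin{itemize}
\item[-] \emph{Requests.} Each ordered pair of distinct stations, in clusters $c$ and $d$, receives requests at rate $ND_{cd}/(N_cN_d)$. If the first station has an available car and the second has a free space, both are reserved and an independent copy of the chain of route $(c,d)$ starts. Otherwise the request is lost.
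\item[-] \emph{Departures.} When this chain first occupies a driving phase, the car leaves and its space at the origin becomes free.
\item[-] \emph{Arrivals.} When the chain is absorbed, the car becomes available in the reserved space.
\end{itemize}
Unlike \cite{FM}, we exclude trips from a station to itself. They would make up a fraction $O(1/N)$ of the requests, and the limiting equation is the same.

\subsection{State of a station}
Each reserved space of a station carries a \emph{label}. In cluster $c$, the \emph{incoming} labels are the phases of the routes ending in $c$. The \emph{outgoing} labels are the waiting phases of the routes starting from $c$. Let $I_c$ be the disjoint union of these two sets. The state of a station belongs to
\[
\Sigma_c=\Big\{(u,v,(n_l)_{l\in I_c}) \text{ nonnegative integers}:\ u+v+\sum_ln_l=K_c\Big\},
\]
where $u$ counts the free spaces, $v$ the available cars and $n_l$ the spaces with label $l$. Put
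\[
Y=v+\sum_{l\text{ incoming}}n_l .
\]
The sum of $Y$ over all stations is $M_N$. We denote by $m^N_c(t)$ the empirical distribution of the states of the stations of cluster $c$. Thus $m^N(t)$ takes values in the product $\mathcal P=\prod_c\mathcal P(\Sigma_c)$ of the sets of probability measures. We write $m_c(f)$ for the mean of a function $f$.

\section{The asymptotic process and the mean-field limit}\label{Slimit}
\subsection{The Fokker--Planck equation}
For a pair $p=(a,b)$ of nonnegative vectors indexed by $\cC$, define
\begin{equation}\label{rates}
\alpha_c=\frac1{\gamma_c}\sum_dD_{dc}a_d,\qquad
\beta_c=\frac1{\gamma_c}\sum_dD_{cd}b_d,\qquad
\rho_c=\frac1{\gamma_c}\sum_dD_{dc}(2\sigma+\tau_{dc})a_d .
\end{equation}
Let $Q_c(p)$ be the generator on $\Sigma_c$ with the following transitions.
\begin{itemize}
\item[-] If $u>0$, a free space becomes an incoming reservation of route $(d,c)$ at rate $D_{dc}a_d/\gamma_c$.
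\item[-] If $v>0$, an available car becomes an outgoing reservation of route $(c,d)$ at rate $D_{cd}b_d/\gamma_c$.
\item[-] The reservations follow their chains independently. An incoming one becomes an available car at absorption. An outgoing one becomes a free space as soon as it is in a driving phase.
\end{itemize}
For $m\in\mathcal P$, let $p(m)=(a,b)$ be given by $a_c=m_c(v>0)$ and $b_c=m_c(u>0)$. These are the probabilities of finding a car and of finding a space. The Fokker--Planck equation is
\begin{equation}\label{FP}
\dot m_c=m_c\,Q_c(p(m)),\qquad c\in\cC .
\end{equation}
Its right-hand side is polynomial, and it defines a semiflow $\varphi_t$ on $\mathcal P$. With one cluster and exponential durations, it is the limiting equation of \cite[Proposition 1]{FM}.

The quantity $Y$ changes only when a reservation starts, so that
\begin{equation}\label{dY}
\frac d{dt}m_c(Y)=\alpha_cb_c-\beta_ca_c .
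\end{equation}
Moreover, for every $p$,
\begin{equation}\label{conservation}
\sum_c\gamma_c\beta_ca_c=\sum_{c,d}D_{cd}a_cb_d=\sum_c\gamma_c\alpha_cb_c .
\end{equation}
Hence the fleet size $F(m)=\sum_c\gamma_cm_c(Y)$ is conserved. We set $\cY_s=\{m\in\mathcal P:F(m)=s\}$. An \emph{equilibrium} is a constant solution of \eqref{FP}.

\subsection{Convergence of the empirical measures}
The following extension of the mean-field convergence of \cite{FM} uses the same martingale method. We include an exponential bound for later use.

\begin{proposition}[Mean-field convergence]\label{MF}
For all $t_0,\eta>0$ there is $C>0$ such that, for $N$ large enough and every initial state,
\[
\P\Big(\sup_{t\le t_0}\big|m^N(t)-\varphi_t(m^N(0))\big|>\eta\Big)\le e^{-CN}.
\]
\end{proposition}

\begin{proof}
The two ends of a reservation are at different stations. So, given the state of the system, a station of cluster $c$ jumps with the rates of $Q_c(p(m^N))$, up to a uniform $o(1)$ error. The error comes from $N_c/N-\gamma_c$ and from the exclusion of the station itself. The drift of $m^N$ is a sum over the stations, so simultaneous jumps of two stations do not affect it. If $f$ is the vector field of \eqref{FP}, it follows that on $[0,t_0]$
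\[
m^N(t)=m^N(0)+\int_0^tf(m^N(t'))\,dt'+\mathcal M^N(t)+o(1),
\]
where $\mathcal M^N$ is a martingale. Its jumps have size $O(1/N)$ and their total rate is $O(N)$. Therefore there is $C_1$ such that, for each coordinate $\mathcal M$ of $\mathcal M^N$ and $|\vartheta|\le1$, the process $\exp(\vartheta N\mathcal M(t)-C_1\vartheta^2Nt)$ is a supermartingale. Taking $|\vartheta|$ small, Doob's inequality shows that $\sup_{t\le t_0}|\mathcal M(t)|$ exceeds any fixed positive level with exponentially small probability. Gr\"onwall's lemma completes the proof.
\end{proof}

\subsection{A station as a closed queueing network}
Fix $p$ with positive coordinates and a cluster $c$, whose index we omit. Regard the $K$ spaces of a station as customers moving around the cycle
\[
\text{free}\to\text{incoming reservation}\to\text{available car}\to\text{outgoing reservation}\to\text{free}.
\]
The free spaces form a one-server queue with rate $\alpha$, and the available cars form a one-server queue with rate $\beta$. Each label is an infinite-server queue. Let $\zeta_l$ be the mean time that a space spends with label $l$ during one cycle. The outgoing labels contribute $\sigma$ in total. The incoming reservation comes from $d$ with probability $D_{dc}a_d/(\gamma_c\alpha)$ and then has mean duration $\sigma+\tau_{dc}$. Hence $\sum_l\zeta_l=\rho/\alpha$.

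The routing of this closed network is irreducible. By the theorem of Gordon and Newell \cite{GN}, $Q_c(p)$ is irreducible and its invariant distribution $\pi=\pi_c(p)$ is
\begin{equation}\label{product}
\pi(u,v,(n_l))\ \propto\ \alpha^{-u}\beta^{-v}\prod_l\frac{\zeta_l^{n_l}}{n_l!}.
\end{equation}
For $n\ge0$, put
\[
Z_n(x,y,z)=\sum_{u+v+r=n}x^uy^v\frac{z^r}{r!},\qquad \Theta_n=\frac{Z_{n-1}}{Z_n},
\]
with $Z_{-1}=0$. The function $\Theta_n$ is homogeneous of degree $-1$. Summing \eqref{product} gives, for $1\le k\le K$,
\begin{equation}\label{tails}
\pi(u\ge k)=\prod_{n=K-k+1}^K\Theta_n\Big(1,\frac\alpha\beta,\rho\Big),\qquad
\pi(v\ge k)=\prod_{n=K-k+1}^K\Theta_n\Big(\frac\beta\alpha,1,\frac{\beta\rho}\alpha\Big).
\end{equation}
Write $A=\pi(v>0)$ and $B=\pi(u>0)$. The throughput of the station is
\begin{equation}\label{J}
J=\alpha B=\beta A=\Theta_K\Big(\frac1\alpha,\frac1\beta,\frac\rho\alpha\Big).
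\end{equation}
Formula \eqref{product} also gives $\pi(n_l)=J\zeta_l$, and thus
\begin{equation}\label{means}
\pi(Y)=K-\pi(u)-\sigma J,\qquad K=\pi(u)+\pi(v)+J\rho/\alpha .
\end{equation}
Restoring the index, we obtain a map
\[
\Psi(p)=\big((A_c(p))_c,(B_c(p))_c\big)
\]
from $\Gamma=(0,1]^\cC\times(0,1]^\cC$ into itself. If $p$ is a fixed point of $\Psi$, then $\pi(p)=(\pi_c(p))_c$ is an equilibrium.

\begin{proposition}[Existence]\label{existence}
Let $0<s<s_{\max}$. Then $\cY_s$ contains an equilibrium, and every equilibrium in $\cY_s$ equals $\pi(p)$ for a fixed point $p\in\Gamma$ of $\Psi$.
\end{proposition}

\begin{proof}
The set $\cY_s$ is nonempty, compact, convex and invariant. By Brouwer's theorem, each $\varphi_{1/n}$ has a fixed point in it. Any limit point of these is an equilibrium.

Let $m\in\cY_s$ be an equilibrium and $(a,b)=p(m)$. It suffices to show that all $a_c$ and $b_c$ are positive. Suppose that $a_cb_c=0$. By \eqref{dY}, $\alpha_cb_c=\beta_ca_c=0$, so no reservation starts in cluster $c$. The means $m_c(n_l)$ then form a stationary vector of a transient chain without input, so they vanish. The cluster is therefore either empty ($a_c=0$, $b_c=1$) or full ($a_c=1$, $b_c=0$).

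If it is empty, then $\alpha_c=0$, so $a_d=0$ for every route $(d,c)$. By irreducibility all clusters are empty and $s=0$. If it is full, then $\beta_c=0$, so $b_d=0$ for every route $(c,d)$. All clusters are then full and $s=s_{\max}$. Both cases are excluded.
\end{proof}

\section{Uniqueness of the equilibrium}\label{Sunique}
The demand is called \emph{reversible} if there are $w_c>0$ with $w_cD_{cd}=w_dD_{dc}$ for all $c,d$. A symmetric demand is an example.

\begin{theorem}[Uniqueness and monotonicity of the equilibrium]\label{unique}
Consider a network as in Section~\ref{Smodel}, with irreducible demand and common mean reservation time $\sigma\ge0$. Assume that
\begin{itemize}
\item[(i)] $\Delta\le1$, or
\item[(ii)] the demand is reversible and $\sigma\Delta_c\le\sigma+\tau_c^-$ for all $c$.
\end{itemize}
Then, for every $s\in(0,s_{\max})$, equation \eqref{FP} has exactly one equilibrium in $\cY_s$. It is the measure $\pi(p)$ given by \eqref{product}, where $p=(a,b)$ is the unique solution in $\Gamma$ of
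\[
\Psi(p)=p,\qquad F(\pi(p))=s .
\]
Each $a_c$ is strictly increasing in $s$, and each $b_c$ is strictly decreasing in $s$.
\end{theorem}

\begin{remark}
With one cluster, $\sigma=1/\nu$ and $\tau=1/\mu$, this gives the conclusion of \cite[Theorem 3]{FM} for all $\nu>0$ and $0<s<K$. That paper counts a waiting car at its origin, whereas $Y$ counts it at its destination. The two counts agree at equilibrium, where both have mean $\sigma J$.
\end{remark}

\begin{remark}
By \eqref{tails}--\eqref{means}, the equations for $p$ depend on the durations only through their means.
\end{remark}

The proof has five steps. We write $p\preceq p'$ if $a_c\le a'_c$ and $b_c\ge b'_c$ for all $c$, and $p\prec p'$ if all these inequalities are strict. Steps 1 to 4 show that any two distinct fixed points of $\Psi$ are comparable for $\prec$. Step 5 shows that they have different fleet sizes.

\step{STEP 1: AN INEQUALITY FOR THE THROUGHPUT.}
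The next lemma says that extra service time at a one-server queue costs at least as much throughput as the same extra time at an infinite-server queue.

\begin{lemma}[Comparison of derivatives]\label{theta}
For $n\ge1$ and $x,y,z>0$,
\[
\partial_x\Theta_n\le\partial_z\Theta_n<0\qquad\text{and}\qquad\partial_y\Theta_n\le\partial_z\Theta_n .
\]
\end{lemma}

\begin{proof}
We first check that $\Theta_n$ is strictly increasing in $n$. Let $(W_n)_{n\ge0}$ be positive, with $W_{-1}=0$ and $W_{n-1}/W_n$ nondecreasing. Let $W^*_n=\sum_{k=0}^nx^kW_{n-k}$, so that $W_n^*=xW^*_{n-1}+W_n$. For $n\ge1$,
\begin{align*}
(W^*_{n-1})^2-W^*_nW^*_{n-2}&=W^*_{n-1}W_{n-1}-W^*_{n-2}W_n\\
&=\sum_{k=0}^{n-1}x^k\big(W_{n-1-k}W_{n-1}-W_{n-2-k}W_n\big).
\end{align*}
Every term is nonnegative and the last one is positive. So $W^*_{n-1}/W^*_n$ is strictly increasing. Starting from $W_n=z^n/n!$ and applying this with $y$ and then with $x$, we get $0=\Theta_0<\Theta_1<\cdots$.

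The generating function of $(Z_n)$ is $\xi\mapsto e^{z\xi}/((1-x\xi)(1-y\xi))$. Hence $\partial_zZ_n=Z_{n-1}$ and $\partial_xZ_n=\sum_{k=1}^nx^{k-1}Z_{n-k}$. It follows that
\begin{align*}
-\partial_z\log\Theta_n&=\Theta_n-\Theta_{n-1},\\
-\partial_x\log\Theta_n&=\sum_{k=1}^nx^{k-1}\big(\Theta_n\cdots\Theta_{n-k+1}-\Theta_{n-1}\cdots\Theta_{n-k}\big).
\end{align*}
All terms of the sum are positive, and the first is $\Theta_n-\Theta_{n-1}$. The claim for $y$ follows by symmetry.
\end{proof}

\step{STEP 2: UNDER (i), THE MAP $\Psi$ IS MONOTONE.}
The functions $A_c$ and $B_c$ depend only on the $a_d$ with $D_{dc}>0$ and the $b_d$ with $D_{cd}>0$.

\begin{lemma}[Monotonicity]\label{monotone}
Let $\Delta\le1$. On $\Gamma$, the functions $A_c$ and $-B_c$ are strictly increasing in $a_d$ if $D_{dc}>0$, and strictly decreasing in $b_d$ if $D_{cd}>0$. In particular, $\Psi$ preserves $\preceq$.
\end{lemma}

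\begin{proof}
The claims on $B_c$, and the dependence of $A_c$ on $b$, follow directly from \eqref{rates}, \eqref{tails} and Lemma~\ref{theta}. Since $A_c=J_c/\beta_c$, it remains to differentiate $J_c$ with respect to $a_d$. Put $\lambda_{dc}=D_{dc}/\gamma_c>0$. By \eqref{J},
\[
\frac{\partial J_c}{\partial a_d}=\frac{\lambda_{dc}}{\alpha_c^2}\big(-\partial_x\Theta_{K_c}+\omega\,\partial_z\Theta_{K_c}\big),\qquad \omega=(2\sigma+\tau_{dc})\alpha_c-\rho_c .
\]
All coordinates of $a$ are at most $1$, so
\[
\omega=\sum_{d'\ne d}\lambda_{d'c}\,a_{d'}(\tau_{dc}-\tau_{d'c})\le\Big(1-\frac{\lambda_{dc}}{\lambda_c}\Big)\Delta_c<1 .
\]
By Lemma~\ref{theta}, the derivative is positive.
\end{proof}

\step{STEP 3: UNDER (i), THE FIXED POINTS ARE TOTALLY ORDERED.}
First let $p\preceq p'$ be distinct fixed points. We claim that $p\prec p'$. If $b'_d<b_d$ for some $d$, then Lemma~\ref{monotone} gives $a'_c>a_c$ for any route $(c,d)$. So in all cases $a'_c>a_c$ for some $c$. For every route $(c,d)$, the same lemma then gives $a'_d>a_d$ and $b'_d<b_d$. The claim follows by irreducibility.

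Now let $p$ and $p'$ be any two distinct fixed points. Define $\bar p=(\bar a,\bar b)\in\Gamma$ by
\[
\bar a_c=\max(a_c,a'_c),\qquad \bar b_c=\min(b_c,b'_c).
\]
By monotonicity, $\Psi(\bar p)\succeq p$ and $\Psi(\bar p)\succeq p'$, so $\Psi(\bar p)\succeq\bar p$. Evaluating $\alpha,\beta,A,B,J$ at $\bar p$ and using \eqref{conservation} and \eqref{J}, we get
\[
\sum_c\gamma_cJ_c=\sum_c\gamma_c\beta_cA_c\ge\sum_c\gamma_c\beta_c\bar a_c
=\sum_c\gamma_c\alpha_c\bar b_c\ge\sum_c\gamma_c\alpha_cB_c=\sum_c\gamma_cJ_c .
\]
Equality must hold term by term, so $\bar p$ is a fixed point. If $\bar p=p$, then $p'\preceq p$, and the claim gives $p'\prec p$. Otherwise the claim gives $p\prec\bar p$. This forces $\bar p=p'$, so $p\prec p'$.

\step{STEP 4: THE SAME CONCLUSION FOR A REVERSIBLE DEMAND.}
A fixed point satisfies $\beta_ca_c=\alpha_cb_c$. With $\kappa_c=a_c/(w_cb_c)$, this reads
\[
\sum_dw_cD_{cd}\,b_cb_d\,(\kappa_c-\kappa_d)=0 .
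\]
If $\kappa_c$ is maximal, then $\kappa_d=\kappa_c$ for every route $(c,d)$. By irreducibility, all $\kappa_c$ have the same value $\kappa$. Put $y_c=\kappa w_c=\alpha_c/\beta_c$. By \eqref{tails}, writing $\Theta$ for $\Theta_{K_c}$,
\[
b_c=\Theta(1,y_c,\rho_c),\qquad a_c=\Theta(1/y_c,1,\rho_c/y_c).
\]
Take two fixed points, labelled so that $\kappa'=k\kappa$ with $k\ge1$. Let
\[
g=\max\big(1,\max_ca_c/a'_c\big),\qquad h=\max\big(1,\max_cb'_c/b_c\big).
\]
Since $a'_c/a_c=kb'_c/b_c$, we have $a_c/g\le a'_c\le kha_c$ for all $c$. Therefore $\rho_c/g\le\rho'_c\le kh\rho_c$. Lemma~\ref{theta} and homogeneity give
\begin{align}
b'_c&\le\Theta(1,ky_c,\rho_c/g)=g\,\Theta(g,gky_c,\rho_c)\le g\,b_c,\label{rev1}\\
a'_c&\ge\Theta\Big(\frac1{ky_c},1,\frac{h\rho_c}{y_c}\Big)=\frac1h\,\Theta\Big(\frac1{hky_c},\frac1h,\frac{\rho_c}{y_c}\Big)\ge\frac{a_c}h .\label{rev2}
\end{align}
Thus $h\le g$ and $g\le h$. If $g>1$, the last inequality in \eqref{rev1} is strict and gives $h<g$, which is impossible. So $g=h=1$, that is, $p\preceq p'$. If $k=1$, symmetry gives $p=p'$. If $k>1$, the last inequalities in \eqref{rev1} and \eqref{rev2} are strict, and $p\prec p'$.

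\step{STEP 5: THE FLEET SIZE INCREASES ALONG THE ORDER.}
Under either assumption,
\begin{equation}\label{fleetcond}
\sigma\Delta_c\le\sigma+\tau_c^-\qquad\text{for all }c .
\end{equation}
Fix a cluster $c$, and put $T=2\sigma+\tau_c^-$ and
\[
e=\rho-T\alpha=\frac1{\gamma_c}\sum_dD_{dc}(\tau_{dc}-\tau_c^-)a_d\in[0,\Delta_c].
\]
Formulas \eqref{tails}--\eqref{means} express $\pi(Y)$ as a function $s_c(\alpha,\beta,e)$ on $(0,\infty)^2\times[0,\Delta_c]$. The three quantities $\pi(u\ge k)$, $\pi(v\ge k)$ and $J$ are products of functions $\Theta_n$ evaluated respectively at
\[
\Big(1,\frac\alpha\beta,T\alpha+e\Big),\qquad
\Big(\frac\beta\alpha,1,\beta T+\frac{\beta e}\alpha\Big),\qquad
\Big(\frac1\alpha,\frac1\beta,T+\frac e\alpha\Big).
\]
We vary one of $\alpha,\beta,e$ at a time and apply Lemma~\ref{theta}.

If $\beta$ decreases or $e$ increases, then $\pi(u)$ and $J$ strictly decrease. So $s_c=K-\pi(u)-\sigma J$ strictly increases.

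To treat $\alpha$, we eliminate $J$. The second identity in \eqref{means} reads $K=\pi(u)+\pi(v)+TJ+eB$. With $\phi=\sigma/T<1/2$, we obtain
\[
s_c=(1-\phi)\Big(K-\sum_{k\ge2}\pi(u\ge k)\Big)+\phi\,\pi(v)-(1-\phi-\phi e)B .
\]
By \eqref{fleetcond}, $T(1-\phi-\phi e)=\sigma+\tau_c^--\sigma e\ge0$. When $\alpha$ increases, $\pi(v)$ increases, while $B$ and all the $\pi(u\ge k)$ decrease. So $s_c$ is nondecreasing in $\alpha$.

If $p\prec p'$, then $\alpha<\alpha'$, $\beta>\beta'$ and $e\le e'$ in every cluster. Hence $F(\pi(p))<F(\pi(p'))$. By Steps 3 and 4, two distinct fixed points thus have different fleet sizes, and the larger fleet belongs to the larger point for $\prec$. Together with Proposition~\ref{existence}, this proves Theorem~\ref{unique}.\qed

\section{Multiple stable equilibria}\label{Smultiple}
A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. A zero of a vector field on an affine space is \emph{stable} if the Jacobian at this zero is Hurwitz. An equilibrium in $\cY_s$ is called stable if it is a stable zero of \eqref{FP} on the affine hull of $\cY_s$. It then attracts the nearby points of $\cY_s$ exponentially fast.

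\begin{theorem}[Optimality of the constant]\label{multiple}
Let $K,n\ge1$ be integers, and let $\sigma\ge0$, $\tau>0$ and $\Delta_0>1$. For every $\tau'>\tau$ close enough to $\tau$, there are a network with irreducible demand and a fleet size $s\in(0,s_{\max})$ such that:
\begin{itemize}
\item[-] there are $4n+1$ clusters, and all stations have capacity $K$;
\item[-] the reservation times are exponential with mean $\sigma$ (zero if $\sigma=0$), and the trip times are exponential with mean $\tau$ or $\tau'$;
\item[-] the dispersion is $\Delta_0$;
\item[-] equation \eqref{FP} has at least $2^n$ stable equilibria in $\cY_s$.
\end{itemize}
\end{theorem}

\begin{remark}
The construction relies on a separation of scales, and its clusters have very unequal sizes. We make no claim about how common the phenomenon is in real systems.
\end{remark}

\subsection{A station whose throughput falls with demand}
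Consider a station fed by a short route and a long route, with mean trip times $\tau_\sS<\tau_\sL$ and request rates $\ell_\sS,\ell_\sL>0$. Suppose that a car is found at the two origins with probabilities $a_\sS$ and $a_\sL$. Denote by $\cJ(a_\sS,a_\sL,\beta)$ the throughput \eqref{J}, with
\[
\alpha=\ell_\sS a_\sS+\ell_\sL a_\sL,\qquad
\rho=\ell_\sS a_\sS(2\sigma+\tau_\sS)+\ell_\sL a_\sL(2\sigma+\tau_\sL).
\]
We look for parameters such that supplying the long route with cars lowers the throughput:
\begin{equation}\label{drop}
\cJ(1,1,\beta)<\cJ(1,0,\beta).
\end{equation}

\begin{lemma}[Loss of throughput]\label{gate}
Fix $K\ge1$, $\sigma\ge0$ and $\tau_\sS>0$.
\begin{itemize}
\item[(a)] For every $\tau_\sL>\tau_\sS$, there are $\ell_\sS,\ell_\sL,\beta>0$ satisfying \eqref{drop}.
\item[(b)] If $\Delta_0>1$ and $\tau_\sL>\tau_\sS$ is close enough to $\tau_\sS$, they can be chosen with $(\ell_\sS+\ell_\sL)(\tau_\sL-\tau_\sS)=\Delta_0$.
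\end{itemize}
\end{lemma}

\begin{proof}
As $\beta\to\infty$, $\cJ$ tends to $\alpha\,\Theta_K(1,0,\rho)$. It suffices to prove \eqref{drop} for this limit. Since $Z_K(1,0,\rho)=\sum_{r\le K}\rho^r/r!$, the two leading terms of $Z_K$ and $Z_{K-1}$ give
\[
K/\Theta_K(1,0,\rho)=\rho+1+O(1/\rho)\qquad\text{as }\rho\to\infty .
\]
Take $\ell_\sS=\ell$ and $\ell_\sL=\chi\ell$ with $\chi>0$ fixed. Then, as $\ell\to\infty$,
\[
\frac{K\ell}{\cJ(1,1,\infty)}-\frac{K\ell}{\cJ(1,0,\infty)}
=\frac\chi{1+\chi}\big(\ell(\tau_\sL-\tau_\sS)-1\big)+O(1/\ell).
\]
The error is uniform in $\tau_\sL$, because both values of $\rho$ are at least $\ell\tau_\sS$. For (a), take $\ell$ large. For (b), take $1+\chi=\sqrt{\Delta_0}$ and $\ell=(1+\chi)/(\tau_\sL-\tau_\sS)$. The right-hand side then tends to $\chi^2/(1+\chi)>0$ as $\tau_\sL\downarrow\tau_\sS$.
\end{proof}

\subsection{A perturbation lemma}
We state and prove the form of the two-time-scale principle that we need. An affine map and its linear part are denoted by the same letter.

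\begin{lemma}[Two time scales]\label{slowfast}
Let $\Pi:E\to E'$ be an affine surjection between finite-dimensional affine spaces. Let $z(x)$ be a smooth map defined near $x^*\in E'$, with $\Pi z(x)=x$. Let $f(\cdot,\eps)$ be vector fields on $E$, jointly smooth near $(z(x^*),0)$. Assume that
\begin{itemize}
\item[-] $\Pi f(\cdot,0)=0$ and $f(z(x),0)=0$;
\item[-] $z(x^*)$ is a stable zero of $f(\cdot,0)$ on the fibre $\{\Pi=x^*\}$;
\item[-] $x^*$ is a stable zero of the reduced field $g(x)=\Pi\,\partial_\eps f(z(x),0)$.
\end{itemize}
Then, for small $\eps>0$, $f(\cdot,\eps)$ has a stable zero, which tends to $z(x^*)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Choose affine coordinates $(x,y)$ on $E$ whose first part is $\Pi$. Then $f=(\eps f_1,f_2)$ with $f_1$ and $f_2$ smooth. Let $(H_{ij})_{1\le i,j\le2}$ be the blocks of the Jacobian of $(f_1,f_2)$ in $(x,y)$ at $(z(x^*),0)$. By assumption, $H_{22}$ and
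\[
g'(x^*)=H_{11}-H_{12}H_{22}^{-1}H_{21}
\]
are Hurwitz. The Jacobian is thus invertible, and the implicit function theorem gives a zero $z_\eps\to z(x^*)$ of $(f_1,f_2)$.

Let $P_\eps$ be the characteristic polynomial of the Jacobian of $f(\cdot,\eps)$ at $z_\eps$. As $\eps\to0$, $\dim y$ of its roots tend to the eigenvalues of $H_{22}$. By the Schur complement formula,
\[
\eps^{-\dim x}P_\eps(\eps\xi)\to\det(-H_{22})\det(\xi I-g'(x^*))
\]
locally uniformly in $\xi\in\mathbb C$. By Rouch\'e's theorem, the other $\dim x$ roots are $\eps(\xi_i+o(1))$, where the $\xi_i$ are the eigenvalues of $g'(x^*)$. So all roots have negative real part for small $\eps>0$.
\end{proof}

\subsection{Construction of the network}
The network has a \emph{centre} $\sO$ and $n$ \emph{districts}. District $k$ consists of three clusters $\sS_k,\sL_k,\sE_k$, and is linked to the centre by a further cluster $\sG_k$, its \emph{gate}. Cars enter a district at $\sE$. They leave it from $\sS$ by the short route or from $\sL$ by the long route:
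\[
\sO\longrightarrow\sE_k,\qquad \sS_k,\sL_k\longrightarrow\sG_k\longrightarrow\sO .
\]
All capacities are $K$. The network depends on $\ell_\sS,\ell_\sL,\beta$ and on further positive parameters $w,r,\gamma,\delta,\eps$. The centre has weight $\gamma$, each cluster of a district has weight $1$, and each gate has weight $\eps\delta$. Put $\theta=K/(K+1)$ and $(w_\sS,w_\sL,w_\sE)=(1/w,1,w)$. Omitting the index $k$, the nonzero demands are
\begin{gather*}
D_{\sO\sO}=\eps\gamma,\qquad D_{cd}=\eps w_d\quad\text{for $c,d$ in the same district, including $c=d$},\\
D_{\sO\sE}=\eps\delta r/\theta,\qquad D_{\sS\sG}=\eps\delta\ell_\sS,\qquad
D_{\sL\sG}=\eps\delta\ell_\sL,\qquad D_{\sG\sO}=\eps\delta\beta/\theta .
\end{gather*}
This matrix is irreducible. The routes $(\sS,\sG)$ and $(\sL,\sG)$ have mean trip times $\tau_\sS$ and $\tau_\sL$. Apart from this, the chains of all routes are fixed arbitrarily as in Section~\ref{Smodel}. The fleet size is $s=\gamma K/2$.

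\begin{proposition}\label{construction}
If \eqref{drop} holds, then $w,r,\gamma,\delta,\eps$ can be chosen so that this network has at least $2^n$ stable equilibria in $\cY_s$.
\end{proposition}

\begin{proof}
We reduce \eqref{FP} twice by Lemma~\ref{slowfast}, and then choose the parameters in the reverse order.

\step{STEP 1: ELIMINATION OF THE RESERVATIONS ($\eps\to0$).}
Let $\cR$ be the set of clusters other than the gates. The rates $D_{dc}/\gamma_c$ and $D_{cd}/\gamma_c$ are proportional to $\eps$ if $c\in\cR$. They do not depend on $\eps$ or $\delta$ if $c$ is a gate. So the vector field $f(m,\eps)$ of \eqref{FP} is polynomial in $(m,\eps)$. We extend it to $\eps=0$, keeping the same sets $\Sigma_c$, and to signed measures $m_c$ of total mass $1$.

Let $\Pi m=q=(q_c)_{c\in\cR}$, where $q_c$ is the distribution of $Y$ under $m_c$. At $\eps=0$, no reservation starts at a station of $\cR$, so $\Pi$ is conserved. For $q$ with positive entries, define $z(q)$ as follows. The stations of $c\in\cR$ hold no reservation, and their number of cars has distribution $q_c$, so that
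\[
a_c=1-q_c(0),\qquad b_c=1-q_c(K).
\]
Each gate has the distribution \eqref{product} determined by these values. Then $f(z(q),0)=0$.

The Jacobian of $f(\cdot,0)$ at $z(q)$ on the fibre is block triangular, since the gates depend on $\cR$ but $\cR$ does not depend on the gates. For $c\in\cR$, use as coordinates the masses of the states holding a reservation. The corresponding block is the generator of a finite chain restricted to transient states. The rates of a gate involve no gate, so its block is an irreducible generator acting on measures of mass $0$. All these blocks are Hurwitz.

The reduced field is the system of birth and death equations
\begin{equation}\label{BD}
\dot q_c(i)=\Phi_c(i-1)-\Phi_c(i),\qquad
\Phi_c(i)=\hat\alpha_cq_c(i)-\hat\beta_cq_c(i+1)\quad(0\le i<K),
\end{equation}
with $\Phi_c(-1)=\Phi_c(K)=0$. Here $\hat\alpha_c=\alpha_c/\eps$ and $\hat\beta_c=\beta_c/\eps$ are evaluated at $p(z(q))$ and do not depend on $\eps$. The flows into and out of each gate are equal by \eqref{J}. Hence \eqref{BD} conserves
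\[
F_0=\sum_{c\in\cR}\gamma_c\sum_ii\,q_c(i).
\]

The hyperplane $\{F=s\}$ depends on $\eps$, since $F=F_0+\eps F_1$ with $F_1=\delta\sum_km_{\sG_k}(Y)$. To fix it, take a signed measure $\mathbf v$ of mass $0$ on $\Sigma_\sO$ with $F_0(\mathbf v)=1$. The linear change of variables $m\mapsto m+\eps F_1(m)\mathbf v$ maps $\{F=s\}$ onto $\{F_0=s\}$. It leaves the field at $\eps=0$ unchanged. It also leaves the reduced field unchanged, because $\Pi f(\cdot,0)=0$ and $f(z(q),0)=0$.

By Lemma~\ref{slowfast}, each stable zero $q$ of \eqref{BD} on $\{F_0=s\}$ with positive entries gives, for small $\eps$, a stable zero $m$ of \eqref{FP} on $\{F=s\}$ close to $z(q)$. The coordinates of $p(m)$ are positive by continuity. Each $m_c$ is thus an invariant signed measure of mass $1$ for an irreducible generator, hence a probability measure. So $m$ is a stable equilibrium in $\cY_s$.

\step{STEP 2: EQUILIBRIUM WITHIN THE DISTRICTS ($\delta\to0$).}
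Call the centre and each district a \emph{group}, and put $w_\sO=1$. At $\delta=0$, the groups evolve separately under \eqref{BD}, with
\[
\hat\alpha_c=w_c\sum_da_d,\qquad\hat\beta_c=\hat\beta=\sum_dw_db_d,
\]
where the sums run over the group of $c$. In each group, $\sum_c\sum_ii\,q_c(i)$ is conserved. Denote this quantity by $x_k$ for district $k$ and by $x_0$ for the centre. On $\{F_0=s\}$,
\begin{equation}\label{x0}
x_0=\frac K2-\frac1\gamma\sum_{k=1}^nx_k .
\end{equation}

Let $g_y$ be the distribution on $\{0,\dots,K\}$ proportional to $y^i$. Put $\sa(y)=1-g_y(0)$ and $\sfb(y)=1-g_y(K)$, so that $\sa(y)=y\,\sfb(y)$. For any $\kappa>0$, the choice $q_c=g_{\kappa w_c}$ in a group gives $\sum_da_d=\kappa\hat\beta$, so all the $\Phi_c(i)$ vanish. The mean of $g_y$ increases from $0$ to $K$, with derivative equal to its variance divided by $y$. Therefore $x_k$ determines the parameter $\kappa_k$ of its group smoothly, with positive derivative.

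We check that this zero is stable when the $x_k$ are fixed. Work in one group and perturb $q_c(i)$ into $q_c(i)(1+h_c(i))$, where
\begin{equation}\label{constraints}
\sum_iq_c(i)h_c(i)=0\ \text{ for each }c,\qquad\sum_{c,i}i\,q_c(i)h_c(i)=0 .
\end{equation}
For $0\le i<K$, define
\[
\nabla h(c,i)=h_c(i+1)-h_c(i),\qquad
\omega(c,i)=\frac{w_cq_c(i)}{\hat\beta}=\frac{q_c(i+1)}{\sum_da_d}.
\]
Then $\omega$ is a positive probability measure on the pairs $(c,i)$. To first order, the relative variations of the rates $\hat\alpha$ and $\hat\beta$ are $\sum\omega(c,i)h_c(i+1)$ and $\sum\omega(c,i)h_c(i)$. Since $\hat\alpha_cq_c(i)=\kappa\hat\beta^2\omega(c,i)$, the linearization of $\Phi_c(i)$ is
\[
-\kappa\hat\beta^2\,\omega(c,i)\big(\nabla h(c,i)-\omega(\nabla h)\big).
\]
Summation by parts shows that, along the linearized equation,
\begin{equation}\label{variance}
\frac12\frac d{dt}\sum_{c,i}q_c(i)h_c(i)^2=-\kappa\hat\beta^2\,\mathrm{Var}_\omega(\nabla h).
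\end{equation}
If the right-hand side vanishes, the $h_c$ are affine with a common slope. By \eqref{constraints}, this slope times the sum of the variances of the $q_c$ is zero, so $h=0$. The right-hand side of \eqref{variance} is thus negative definite under \eqref{constraints}, which proves stability.

We can now apply Lemma~\ref{slowfast} to \eqref{BD} on $\{F_0=s\}$, with small parameter $\delta$ and $\Pi q=(x_1,\dots,x_n)$. The flows inside a district cancel. What remains is the flow from the centre minus the throughput of the gate, so the reduced field is
\begin{equation}\label{reduced}
\dot x_k=\frac r\theta\,\sa(\kappa_0)\,\sfb(w\kappa_k)
-\cJ\Big(\sa(\kappa_k/w),\,\sa(\kappa_k),\,\frac\beta\theta\,\sfb(\kappa_0)\Big),\qquad1\le k\le n .
\end{equation}
Each stable zero of \eqref{reduced} gives, for small $\delta$, a nearby stable zero of \eqref{BD} with positive entries.

\step{STEP 3: EACH DISTRICT IS BISTABLE ($\gamma\to\infty$).}
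By \eqref{x0}, the field \eqref{reduced} is smooth in $(x,1/\gamma)$ near $1/\gamma=0$. At $1/\gamma=0$ we have $\kappa_0=1$ and $\sa(1)=\sfb(1)=\theta$. The equations then decouple into
\begin{equation}\label{scalar}
\dot x_k=\sfb(w\kappa_k)\big(r-R(\kappa_k)\big),\qquad
R(\kappa)=\frac{\cJ(\sa(\kappa/w),\sa(\kappa),\beta)}{\sfb(w\kappa)} .
\end{equation}
The pair $(\sa(y),\sfb(y))$ tends to $(0,1)$ as $y\to0$ and to $(1,0)$ as $y\to\infty$. Since $\cJ\le\alpha$ and $\cJ(1,1,\beta)>0$, we get $R(0+)=0$ and $R(\infty)=\infty$. Moreover, as $w\to0$,
\[
R(\sqrt w)\to\cJ(1,0,\beta),\qquad R(1/\sqrt w)\to\cJ(1,1,\beta).
\]
By \eqref{drop}, we can fix $w<1$ with $R(1/\sqrt w)<R(\sqrt w)$. By Sard's theorem, we can fix a regular value $r$ of $R$ strictly between these two numbers. Take the smallest solution of $R(\kappa)=r$ in $(0,\sqrt w)$ and the smallest solution in $(1/\sqrt w,\infty)$. At both, $R$ reaches $r$ from below, so $R'>0$. Each equation in \eqref{scalar} thus has two stable zeros, and the system has $2^n$.

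By the implicit function theorem, we can fix $\gamma$ so large that \eqref{reduced} has $2^n$ stable zeros. We then fix $\delta$ small by Step 2, and finally $\eps$ small by Step 1. At each stage there are finitely many zeros and they move arbitrarily little, so they stay distinct.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{multiple}.}
Take exponential durations. Give the routes $(\sL_k,\sG_k)$ the mean trip time $\tau'$ and all other routes the mean trip time $\tau$. Then $\Delta_c=0$ unless $c$ is a gate, and $\Delta_c=(\ell_\sS+\ell_\sL)(\tau'-\tau)$ at a gate. The theorem follows from Lemma~\ref{gate}(b) and Proposition~\ref{construction}.\qed

\subsection{Two consequences}
The first one identifies the trip times for which uniqueness holds at every level of demand.

\begin{corollary}[Trip times that guarantee uniqueness]\label{zones}
Fix $\sigma\ge0$, a finite set of zones and a table of mean trip times $\tau(z,z')>0$ from zone $z$ to zone $z'$. Consider all networks of Section~\ref{Smodel} obtained by placing any number of clusters in these zones, with mean trip times read from the table. They all have a unique equilibrium for every $s\in(0,s_{\max})$ if and only if $\tau(z,z')$ does not depend on $z$.
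\end{corollary}

\begin{proof}
If $\tau(z,z')$ does not depend on $z$, then $\Delta=0$ and Theorem~\ref{unique} applies. Otherwise there are zones with $\tau(z_1,z')<\tau(z_2,z')$. Take $n=1$, place $\sS$ in $z_1$, $\sL$ in $z_2$ and $\sG$ in $z'$, and place the other clusters anywhere. Lemma~\ref{gate}(a) and Proposition~\ref{construction} give two equilibria.
\end{proof}

The second one shows that each stable equilibrium is a long-lived regime of the finite system.

\begin{corollary}[Metastability]\label{meta}
Let $m^*$ be a stable equilibrium in $\cY_s$, and let $\mathcal U$ be a neighbourhood of $m^*$ in $\mathcal P$. There is $C>0$ such that, if $m^N(0)\to m^*$, then
\[
\P\big(m^N(t)\in\mathcal U\text{ for all }t\le e^{CN}\big)\to1 .
\]
\end{corollary}

Such initial states exist. Indeed, under $m^*$, a waiting phase of route $(c,d)$ has the same total mass among incoming and outgoing labels, namely $D_{cd}a_cb_d$ times the mean time spent in that phase. Assign the states of the stations in the proportions $m^*$, and match all but $o(N)$ waiting labels in pairs at distinct stations. Then free the unmatched spaces, and add or remove $o(N)$ available cars to reach $M_N$.

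\begin{proof}
By stability, there are $C_0,c_0>0$ such that $|\varphi_t(m)-m^*|\le C_0e^{-c_0t}|m-m^*|$ for $m\in\cY_s$ near $m^*$. Choose $t_0\ge1$ with $C_0e^{-c_0t_0}\le1/4$. Choose $\eta$ so small that this bound applies when $|m-m^*|\le\eta$, and that the closed ball of $\mathcal P$ of radius $(C_0+1)\eta$ around $m^*$ lies in $\mathcal U$. By continuity and compactness, if $|m-m^*|\le\eta$ and $F(m)$ is close enough to $s$, then
\[
\sup_{t\le t_0}|\varphi_t(m)-m^*|\le(C_0+\tfrac12)\eta,\qquad|\varphi_{t_0}(m)-m^*|\le\eta/2 .
\]
Since the number of cars is constant, $F(m^N(t))\to s$ uniformly in $t$. Apply Proposition~\ref{MF} with accuracy $\eta/2$. Started within $\eta$ of $m^*$, the process $m^N$ stays in $\mathcal U$ up to time $t_0$ and is again within $\eta$ of $m^*$ at that time, except with probability at most $e^{-C'N}$. The Markov property of the full system and a union bound over $\lceil e^{C'N/2}\rceil$ periods give the result with $C=C'/2$.
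\end{proof}

\end{document}
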